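# A square-root law for componentwise accuracy in multilinear PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative accuracy of the entries of the minimal solution of $\mathbf x=(1-\alpha)\mathbf v+\alpha\mathscr P\mathbf x^2$, for $\alpha\ne1/2$. Let $\kappa$ be the parameter that measures their sensitivity to arbitrary componentwise perturbations. We prove that, up to a logarithm, their first-order sensitivity to perturbations that preserve stochasticity is at most $\sqrt\kappa$. The exponent $1/2$ cannot be lowered, even in dimension $O(\log\kappa)$. We then analyze the subtraction-free Newton-GTH algorithm of Najafi Kalyani and Poloni. When the unit roundoff $\mathsf u$ is small enough relative to $|1-2\alpha|$, its rounding error is at most of order $n^3\sqrt\kappa\,\mathsf u$, up to logarithms and a term linear in the number of steps. Here too the exponent is sharp. On a $2\times2$ problem whose structured condition number is at most $1$, every iterate computed with rounding to nearest has relative error at least $\sqrt\kappa\,\mathsf u/16$. Hence the algorithm is not componentwise stable. The same family of problems shows that the accelerated block Jacobi variant can fail to converge as soon as $\alpha$ exceeds $1/4$.

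## 1. Introduction

The multilinear PageRank problem [8] is the equation

$$\mathbf x=\mathbf a+\mathscr B\mathbf x^2,\qquad \mathbf a=(1-\alpha)\mathbf v,\quad \mathscr B=\alpha\mathscr P, \tag{1.1}$$

where $\alpha\in(0,1)$, the vector $\mathbf v\in\mathbb R^n$ is stochastic, and $(\mathscr P\mathbf x\mathbf y)_i=\sum_{j,k}p_{ijk}x_jy_k$ with $p_{ijk}\ge0$ and $\sum_ip_{ijk}=1$. We are interested in its minimal nonnegative solution $\mathbf m$. Throughout, we assume that $\mathbf m>\mathbf 0$ and that

$$\eta:=|1-2\alpha|>0.$$

Let $R_{\mathbf m}$ be the Jacobian of $\mathbf x\mapsto\mathbf x-\mathscr B\mathbf x^2$ at $\mathbf m$, and set

$$\kappa_i=\frac{(R_{\mathbf m}^{-1}\mathbf a)_i}{m_i},\qquad \kappa=\max_i\kappa_i,\qquad \Lambda_i=\log\frac{e}{\eta m_i}.$$

Najafi Kalyani and Poloni [11], following [15], give a componentwise perturbation bound proportional to $\kappa$. For perturbations that preserve stochasticity they give a second bound, in terms of a constant $\omega$ obtained from a partial inverse of $R_{\mathbf m}$. They also propose Newton-GTH, a subtraction-free form of Newton's method designed for componentwise stability, and a cheaper block Jacobi variant. The accuracy of the former and the convergence of the latter are supported in [11] by experiments. We know of no proof of either.

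The following example shows that avoiding subtractions is not enough.

**Example 1.** For $0<\nu<1$, let

$$\mathbf v=\begin{bmatrix}1-\nu\\ \nu\end{bmatrix},\qquad \mathscr P_{(1)}=\left[\begin{array}{cc|cc}1&0&0&0\\0&1&1&1\end{array}\right], \tag{1.2}$$

so that $\mathscr P\mathbf x^2=[x_1^2,\ 2x_1x_2+x_2^2]^T$. Work in double precision, with $\mathsf u=2^{-53}$, and take $\nu=\mathsf u^3$. If $\alpha$ is the machine number nearest to $1/2-10^{-13}$, then no iterate of Newton-GTH approximates $m_2$ with relative error below $3\cdot10^{-5}$. If $\alpha$ is the largest machine number below $1/2$, the error never drops below $6\%$. Yet both problems have condition number at most $1$ under perturbations that preserve stochasticity. These statements are instances of Theorem 5.3.

We show that the quantity behind this example is $\sqrt\kappa$. Our results are as follows.

1. The condition number of $m_i$ under perturbations that preserve stochasticity is at most $\sqrt{2(2\kappa_i-1)\log(1/m_i)}$ (Theorem 4.1).
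2. The exponent $1/2$ cannot be lowered, even if factors polynomial in $n$ and $\max_i\Lambda_i$ are allowed (Theorem 4.2). This limits every algorithm that reads rounded data.
3. If $n^3\mathsf u\Lambda_i^{5/2}\le c\eta$ and $K\mathsf u\le1$, then rounding errors change entry $i$ of the $K$th Newton-GTH iterate by at most $C(n^3\Lambda_i^2\sqrt{\kappa_i}+K)\,\mathsf u\,m_i$ (Theorem 5.2). Here $c$ and $C$ are absolute constants.
4. Newton-GTH commits an error of order $\sqrt\kappa\,\mathsf u$ on the well-conditioned problem (1.2), for suitable $\alpha$ and $\nu$ (Theorem 5.3).
5. The block Jacobi variant is locally convergent for all data if $\eta>1/2$. For every $\eta<1/2$ it fails on instances of (1.2), in exact arithmetic (Theorem 5.4).

For comparison, the limiting accuracy obtained in [11, Section 6] for the ordinary Newton method is governed by $R_{\mathbf m}^{-1}\mathbf m$, whose entries are $(2\kappa_i-1)m_i$. Thus Newton-GTH removes about half of the loss of digits allowed by that bound, and in the worst case no more than half.

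The closest rounding error analyses concern other equations. For subtraction-free doubling and cyclic reduction, worst-case bounds that double at each step appear in [12, 3]. A step-by-step analysis of Newton-GTH would be much weaker, because an error in the iterate enters the next matrix and may be multiplied by $2n-1$. Rounded Newton methods for probabilistic polynomial systems are analyzed in [7] in terms of absolute error. Our proofs instead use the interpretation of Newton iterates as sums over trees, due to Esparza, Kiefer and Luttenberger [6], and treat rounding errors as a change of measure on those trees.

Section 2 fixes the notation and the error model, and Section 3 introduces the trees. Section 4 deals with perturbations of the data and Section 5 with the two algorithms. Section 6 lists what remains open.

## 2. Useful results

### 2.1. Notation

We write $\|\cdot\|$ for the $1$-norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Define the matrices $Q_{\mathbf x}$, $R_{\mathbf x}$ and $A(\mathbf x,z)$ by

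$$Q_{\mathbf x}\mathbf h=\mathscr B\mathbf x\mathbf h+\mathscr B\mathbf h\mathbf x,\qquad R_{\mathbf x}=I-Q_{\mathbf x},\qquad A(\mathbf x,z)=(z+2\alpha\mathbf 1^T\mathbf x)I-Q_{\mathbf x}.$$

All columns of $Q_{\mathbf x}$ sum to $2\alpha\mathbf 1^T\mathbf x$. Hence $A(\mathbf x,z)$ is the matrix with the off-diagonal entries of $R_{\mathbf x}$ and all column sums equal to $z$. It is known [10] that $2\alpha\|\mathbf m\|=1-\eta$. In particular, $\|\mathbf m\|\le1$ and $R_{\mathbf m}=A(\mathbf m,\eta)$.

### 2.2. Newton-GTH

Starting from $\mathbf x_0=\mathbf 0$, $\mathbf r_0=\mathbf a$ and $z_0=1$, the algorithm of [11, Section 5.1] computes

$$\mathbf h_k=A(\mathbf x_k,z_k)^{-1}\mathbf r_k,\quad \mathbf x_{k+1}=\mathbf x_k+\mathbf h_k,\quad \mathbf r_{k+1}=\mathscr B\mathbf h_k^2,\quad z_{k+1}=\frac{\eta^2+z_k^2}{2z_k}.$$

The linear systems are solved by the GTH algorithm, which works from the off-diagonal entries and the column sums. In exact arithmetic $z_k=1-2\alpha\|\mathbf x_k\|$, and the $\mathbf x_k$ are the Newton iterates, which increase to $\mathbf m$.

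Put $\beta_k=2\alpha\|\mathbf h_k\|$. Summing entries gives

$$\beta_k=z_k-z_{k+1}=\frac{z_k^2-\eta^2}{2z_k},\qquad z_k\beta_k=\frac{\beta_{k-1}^2}2\quad(k\ge1). \tag{2.1}$$

The sequence $z_k$ decreases to $\eta$, and $z_{k+1}\ge z_k/2$. Therefore $z_k\ge2^{-k}$ and $\beta_k\le z_{k+1}$.

**Lemma 2.1.** *For $s\ge0$, let $\mathbf h_k^{(s)}$ be the Newton increments for $\mathbf x=e^{-s}\mathbf a+\mathscr B\mathbf x^2$, started from $\mathbf 0$. Then*

$$\|\mathbf h_k^{(s)}\|\le2^{-k}\exp\big(-(2^k-1)\max(\eta,\sqrt s)\big).$$

*Proof.* The sums of the entries follow Newton's method for the scalar equation $t=e^{-s}(1-\alpha)+\alpha t^2$. Hence the formulas above hold with $\eta$ replaced by $\eta_s\geq\eta$, where $1-\eta_s^2=e^{-s}(1-\eta^2)$.

Write $\eta_s=\tanh\tau$, $\xi=e^{-2\tau}$ and $N=2^k$. The ratio $(z_k-\eta_s)/(z_k+\eta_s)$ is squared at each step, so it equals $\xi^N$. By (2.1),

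$$\|\mathbf h_k^{(s)}\|=\frac{1-\eta_s}{2\alpha}\cdot\frac{\xi^{N-1}}{1+\xi+\dots+\xi^{2N-1}}. \tag{2.2}$$

The first factor is at most $1$. By the AM-GM inequality, the first $N$ terms of the denominator sum to at least $N\xi^{(N-1)/2}$. This gives the bound $N^{-1}e^{-(N-1)\tau}$. Finally, $\tau\ge\eta$ and $e^{\tau^2}\ge\cosh^2\tau\ge e^s$. ∎

### 2.3. Rounding errors

A *$\delta$-perturbed run* is a sequence defined by $\hat{\mathbf x}_0=\mathbf 0$, $\hat{\mathbf r}_0=\mathbf a$ and

$$\hat{\mathbf h}_k=D_kA(\hat{\mathbf x}_k,z_k)^{-1}\hat{\mathbf r}_k,\qquad \hat{\mathbf x}_{k+1}=\hat{\mathbf x}_k+\hat{\mathbf h}_k,\qquad \hat{\mathbf r}_{k+1}=\mathscr B\hat{\mathbf h}_k^2. \tag{2.3}$$

Here the $z_k$ are exact, and the $D_k$ are arbitrary positive diagonal matrices with $|\log(D_k)_{ii}|\le(k+1)\delta$.

We disregard underflow and overflow, and use two known facts about an M-matrix given by its off-diagonal entries and its positive column sums.

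- If these data change by factors in $[e^{-\varepsilon},e^\varepsilon]$, the entries of the inverse change by factors in $[e^{-(2n-1)\varepsilon},e^{(2n-1)\varepsilon}]$; see [2] and [9, Section 2.2].
- If $n^3\mathsf u\le c$, the GTH algorithm solves a system with a nonnegative right-hand side with componentwise relative error at most $Cn^3\mathsf u$; see [1, 13].

**Lemma 2.2.** *Suppose that $\alpha$ is a machine number, that $\mathbf v$ and $\mathscr P$ are stored with relative errors at most $\mathsf u$, and that $n^3\mathsf u\le c$. Then the increments computed by Newton-GTH are those of a $\delta$-perturbed run with $\delta=Cn^3\mathsf u$. The stored iterate $\tilde{\mathbf x}_k$ differs from $\hat{\mathbf x}_k$ by entrywise factors in $[e^{-2k\mathsf u},e^{2k\mathsf u}]$.*

*Proof.* The last statement is the usual bound for a sum of nonnegative terms. For the rest, measure errors by logarithms of ratios.

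The map $\log z_k\mapsto\log z_{k+1}$ has derivative in $[-1,1]$, so the computed $z_k$ has error at most $Ck\mathsf u$. The computed off-diagonal entries differ from those of $A(\hat{\mathbf x}_k,z_k)$ by at most $C(k+n)\mathsf u$. The computed residual differs from $\hat{\mathbf r}_k$ by at most $Cn^2\mathsf u$. By the two facts above, the computed increment differs from $A(\hat{\mathbf x}_k,z_k)^{-1}\hat{\mathbf r}_k$ by at most $C(k+1)n^3\mathsf u$. ∎

For a $\delta$-perturbed run, put $\rho_k=\log(\|\hat{\mathbf h}_k\|/\|\mathbf h_k\|)$ and $\rho_{-1}=0$. Since

$$\|A(\hat{\mathbf x}_k,z_k)^{-1}\hat{\mathbf r}_k\|=\|\hat{\mathbf r}_k\|/z_k=e^{2\rho_{k-1}}\|\mathbf h_k\|, \tag{2.4}$$

we have

$$|\rho_k-2\rho_{k-1}|\le(k+1)\delta,\qquad |\rho_k|\le2^{k+2}\delta. \tag{2.5}$$

So a relative error in the size of an increment doubles at every later step. Nothing corrects it, because $z_k$ is computed independently of the vectors.

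## 3. A tree representation for the Newton increments

A *tree* is a finite rooted tree in which every internal node has two ordered children and every node has a label in $\{1,\dots,n\}$. Its weight $w(T)$ is a product over its nodes. A leaf labelled $i$ contributes $a_i$, and a node labelled $i$ with children labelled $j,k$ contributes $\alpha p_{ijk}$.

Let $\ell(T)$ be the number of leaves, so that $T$ has $2\ell(T)-1$ nodes. The *Strahler number* $\sigma(T)$ is $0$ for a leaf. If the two subtrees of the root have numbers $k$ and $k'$, then $\sigma(T)=\max(k,k')$ when $k\ne k'$, and $\sigma(T)=k+1$ when $k=k'$.

The first assertion below is a case of a result of [6]. We include the proof because we shall reuse its decomposition.

**Lemma 3.1.** *The entry $(\mathbf h_k)_i$ is the total weight of the trees with root label $i$ and Strahler number $k$. Moreover, summing over all trees with root label $i$,*

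$$\sum w(T)=m_i,\qquad \sum w(T)\ell(T)=\kappa_im_i .$$

*Proof.* The case $k=0$ is $\mathbf h_0=\mathbf a$. If $\sigma(T)=k\ge1$, the nodes whose subtrees have number $k$ form a path from the root, which we call the *spine*. Its last node carries two subtrees of number $k-1$. Each of its other nodes carries one subtree of number less than $k$, on the left or on the right. By induction, the trees whose spine has $l+1$ nodes are counted by the term of index $l$ in

$$\mathbf h_k=\sum_{l\ge0}Q_{\mathbf x_k}^l\mathscr B\mathbf h_{k-1}^2.$$

Summing over $k$ gives $m_i$. Finally, in $R_{\mathbf m}^{-1}\mathbf a=\sum_lQ_{\mathbf m}^l\mathbf a$, the term of index $l$ counts the trees with a marked leaf at depth $l$. ∎

Let $\mathbb E^{(i)}$ denote the mean over the trees with root label $i$, with probabilities $w(T)/m_i$. Thus $\kappa_i=\mathbb E^{(i)}\ell\ge1$. For any integrable $F$, Jensen's inequality gives

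$$\mathbb E^{(i)}F\le\log\Big(\frac1{m_i}\sum_{\text{all }T}w(T)e^{F(T)}\Big). \tag{3.1}$$

This is the standard change-of-measure inequality used in concentration of measure.

**Lemma 3.2.** *For every $i$,*

$$\sum_k2^k(\mathbf h_k)_i\le\Big(1+2\sqrt{\kappa_i\log(2/m_i)}\Big)m_i,\qquad \kappa_i\le\frac1{\eta^2}\log\frac1{2\alpha m_i}.$$

*If $\alpha<1/2$, then $\kappa\ge1/(2\eta)$.*

*Proof.* Take $F=(2^\sigma-1)\sqrt s-s\ell$, which is integrable because $2^\sigma\le\ell$. By Lemma 3.1 applied to $e^{-s}\mathbf a$, and by Lemma 2.1, we have $\sum we^F\le\sum_k2^{-k}=2$. Hence

$$\sqrt s\,(\mathbb E^{(i)}2^\sigma-1)\le s\kappa_i+\log(2/m_i).$$

Optimizing over $s$ proves the first bound.

Next take $F=s\ell$ with $e^s=1/(1-\eta^2)$, so that $s\ge\eta^2$. The sum $\sum we^{s\ell}$ is the minimal solution of $t=1/(4\alpha)+\alpha t^2$, namely $1/(2\alpha)$. Now (3.1) gives the second bound.

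The last bound follows from $\|R_{\mathbf m}^{-1}\mathbf a\|=(1-\alpha)/\eta$ and $\|\mathbf m\|=1$. ∎

## 4. Componentwise perturbation analysis

Keep $\alpha$ fixed, and consider perturbations $v_j(1+\varepsilon\phi_j)$ and $p_{jkl}(1+\varepsilon\phi_{jkl})$, with all $|\phi|\le1$, under which $\mathbf v$ and $\mathscr P$ remain stochastic. The *structured condition number* $\operatorname{cond}_i$ is the largest possible value of $|d\log m_i/d\varepsilon|$ at $\varepsilon=0$.

### 4.1. An upper bound

**Theorem 4.1.** *For every $i$, we have $\operatorname{cond}_i\le\sqrt{2(2\kappa_i-1)\log(1/m_i)}$.*

*Proof.* Let $W(T)$ be the sum of the coefficients $\phi$ associated with the nodes of $T$. We have just seen that $\sum we^{s\ell}<\infty$ for some $s>0$. Hence the series for $m_i$ can be differentiated term by term, and $d\log m_i/d\varepsilon=\mathbb E^{(i)}W$.

Since $\sum_jp_{jkl}\phi_{jkl}=0$, convexity gives $\sum_jp_{jkl}e^{\theta\phi_{jkl}}\le\cosh\theta\le e^{\theta^2/2}$ for all real $\theta$. The same holds for $\mathbf v$. For each unlabelled tree, sum over the labels from the root downwards. This yields

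$$\sum_Tw\,e^{\theta W-\theta^2(2\ell-1)/2}\le\|\mathbf m\|\le1.$$

By (3.1), $\theta\,\mathbb E^{(i)}W\le\theta^2(2\kappa_i-1)/2+\log(1/m_i)$. It remains to optimize over $\theta$. ∎

### 4.2. The exponent cannot be lowered

**Theorem 4.2.** *For each $\gamma\in(0,1/2)$ there are a constant $C_\gamma$ and a sequence of problems (1.1), with $\alpha<1/2$ and $\kappa\to\infty$, such that*

$$n\le C_\gamma\log\kappa,\qquad \max_i\Lambda_i\le C_\gamma\log\kappa,\qquad \max_i\operatorname{cond}_i\ge\kappa^\gamma.$$

The tensor will amplify a small bias by repeated majority votes. Recursive amplification is a classical device in Boolean complexity [14]. The self-similarity used in the proof is a form of the invariance of binary Galton–Watson trees under pruning [5]. For the related problem of detecting a bias with few states, see [4].

*Proof.* **Construction.** Fix an integer $r\ge2$ with $(r-1)/(r+5)>2\gamma$, and put $L=4^r$. For an integer $G\ge1$, let $\eta=2^{-(r+5)G}$ and $\alpha=(1-\eta)/2$.

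The indices are the triples $(g,l,s)$ with $0\le g<G$, $1\le l<L$ and $0\le s\le l$, together with $(G,1,0)$ and $(G,1,1)$. Thus $n\le GL^2+2$. We read $(g,l,s)$ as $l$ votes of generation $g$, of which $s$ are positive.

The vector $\mathbf v$ has mass $(1+t)/2$ at $(0,1,1)$ and mass $(1-t)/2$ at $(0,1,0)$. The unperturbed problem has $t=0$. The tensor sends a pair $(g,l,s)$, $(g',l',s')$ to the following index:

- the one of higher generation, if $g\ne g'$;
- the first one, if $g=g'=G$;
- $(g,l+l',s+s')$, if $g=g'<G$ and $l+l'<L$;
- $(g+1,1,b)$ in the remaining case, where $b\in\{0,1\}$ is the majority of the $l+l'$ votes. In a tie, each value has probability $1/2$.

We call the last case a *birth* in generation $g+1$.

**The solution.** Let $q_g$ be the mass of $\mathbf m$ on generations $\ge g$, so that $q_0=1$. Let $f_g$ be the total contribution of births in generation $g$ to the right-hand side of (1.1), and let $(1+t_g)/2$ be the fraction of it with $b=1$. For $g=0$, put $f_0=1-\alpha$ and $t_0=t$.

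Summing (1.1) over generations $\ge g$ gives $q_g=f_g+\alpha(2q_g-q_g^2)$, that is,

$$f_g=q_g(\eta+\alpha q_g).$$

In the equation for $m_{g,l,s}$, the pairs with one index of lower generation contribute $2\alpha(1-q_g)m_{g,l,s}$. Hence, for $g<G$, the quantity $(\eta+2\alpha q_g)m_{g,l,s}$ equals $f_g(1\pm t_g)/2$ if $l=1$, and equals

$$\alpha\sum_{l',s'}m_{g,l',s'}\,m_{g,l-l',s-s'}$$

if $l\geq 2$. Set $\alpha_g=\alpha q_g/(\eta+2\alpha q_g)<1/2$. Induction on $l$ gives

$$m_{g,l,s}=q_g\,\pi_{g,l}\binom ls\Big(\frac{1+t_g}2\Big)^s\Big(\frac{1-t_g}2\Big)^{l-s},\qquad \pi_{g,l}=\mathrm{Cat}_{l-1}\,\alpha_g^{l-1}(1-\alpha_g)^l, \tag{4.1}$$

where $\mathrm{Cat}$ denotes the Catalan numbers. Their generating function gives $\sum_{l\ge1}\pi_{g,l}=1$. Therefore $q_{g+1}=q_g\sum_{l\ge L}\pi_{g,l}$, and the $q_g$ do not depend on $t$. In the last generation, $(\eta+\alpha q_G)m_{G,1,1}=f_G(1+t_G)/2$, so

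$$m_{G,1,1}=q_G(1+t_G)/2.$$

**The size of the entries.** We claim that $q_g\ge2^{-(r+5)g}$ for $g\le G$. Suppose this holds for some $g<G$. Then $1-2\alpha_g\le\eta/q_g\le2^{-r-5}$, and so $(4\alpha_g(1-\alpha_g))^{l-1}\ge1/2$ for $l\le2L$. Since $4^{1-l}\mathrm{Cat}_{l-1}\ge l^{-3/2}/2$, we get $\pi_{g,l}\ge l^{-3/2}/8$ for these $l$. It follows that

$$q_{g+1}/q_g\ge L(2L)^{-3/2}/8\ge2^{-r-5},$$

which proves the claim.

At $t=0$, formula (4.1) now shows that every entry of $\mathbf m$ is at least $\eta L^{-3/2}2^{-L}/8$. By Lemma 3.2,

$$1/(2\eta)\le\kappa\le C_\gamma\,\eta^{-2}\log(1/\eta). \tag{4.2}$$

The bounds on $n$ and $\Lambda_i$ follow.

**The sensitivity.** Let $S_l$ be a sum of $l$ independent signs of mean $t$, and let $\mu_l(t)=\mathbb E\operatorname{sign}S_l$. By (4.1), $t_{g+1}$ is a convex combination of the numbers $\mu_l(t_g)$ with $L\le l\le2L-2$. Its coefficients do not depend on $t$.

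At $t=0$ we have $\mu_l(0)=0$ and, by Hölder's inequality,

$$\mu_l'(0)=\mathbb E|S_l|\ge\frac{(\mathbb ES_l^2)^{3/2}}{(\mathbb ES_l^4)^{1/2}}\ge\sqrt{l/3}\ge2^{r-1}.$$

Varying $t$ is an admissible perturbation, with $\varepsilon=t$. So the structured condition number of $m_{G,1,1}$ is at least

$$t_G'(0)\ge2^{(r-1)G}=\eta^{-(r-1)/(r+5)}.$$

By (4.2), this exceeds $\kappa^\gamma$ for large $G$. ∎

**Remark.** Fix one of these problems. In binary arithmetic, the two instances with $t=\pm\mathsf u/4$ round to the same data. Any algorithm that sees only those data therefore has relative error at least $(1/4-o(1))\kappa^\gamma\mathsf u$ on one of them, as $\mathsf u\to0$. Consequently, no such algorithm satisfies a bound of the form $\operatorname{poly}(n,\max_i\Lambda_i)\,\kappa^{\gamma'}\mathsf u$ with $\gamma'<1/2$.

## 5. Accuracy and convergence of the GTH-based methods

### 5.1. An upper bound for Newton-GTH

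We first show that each entry of each increment loses little more accuracy than the norm of the increment does in (2.5). The constants do not depend on $n$.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. In a $\delta$-perturbed run, put $\varepsilon_k=C_0\delta\,2^k\sqrt{k+1}$. The vectors $\hat{\mathbf h}_k$ and $\mathbf h_k$ have the same zero pattern. If $\varepsilon_k\le1/2$, then $\|\hat{\mathbf h}_k-\mathbf h_k\|\le C\varepsilon_k\|\mathbf h_k\|$, and the nonzero entries satisfy*

$$\Big|\log\frac{(\hat{\mathbf h}_k)_i}{(\mathbf h_k)_i}\Big|\le\varepsilon_k\log\frac{e\|\mathbf h_k\|}{(\mathbf h_k)_i}. \tag{5.1}$$

*Proof.* **A change of measure.** Put $\zeta_k=z_k+2\alpha\|\hat{\mathbf x}_k\|$. For $k\ge1$,

$$\hat{\mathbf h}_k=D_k\sum_{l\ge0}\zeta_k^{-l-1}Q_{\hat{\mathbf x}_k}^l\mathscr B\hat{\mathbf h}_{k-1}^2.$$

Define positive functions $\lambda'$ and $\lambda$ on trees recursively. For a leaf, $\lambda'=1$. If $\sigma(T)=k\ge1$ and the spine has $l+1$ nodes, then $\lambda'(T)$ is $\zeta_k^{-l-1}$ times the product of the values of $\lambda$ on the subtrees attached to the spine. In all cases $\lambda(T)=(D_k)_{ii}\lambda'(T)$, where $k=\sigma(T)$ and $i$ is the root label.

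As in Lemma 3.1, $(\hat{\mathbf h}_k)_i$ is the sum of $w\lambda$ over the trees with root label $i$ and number $k$. This proves the statement about zeros.

Let $\mathbb E_k$ be the mean over all trees of number $k$, with probabilities $w/\|\mathbf h_k\|$. By (2.4), the variables

$$X=e^{-\rho_k}\lambda,\qquad X'=e^{-2\rho_{k-1}}\lambda'$$

both have mean $1$. Our aim is to prove that

$$\mathbb E_kX^{\pm1/\varepsilon_k}\le2\qquad\text{whenever }\varepsilon_k\le1/2. \tag{5.2}$$

**An auxiliary function.** Fix a real $t$ with $|t|\ge2$, and put $\theta=|t|\delta$. The function $\psi(x)=x^t-1-t(x-1)$ is convex and nonnegative on $(0,\infty)$. On the interval $|t(x-1)|\le1$ we have $ct^2\le\psi''\le Ct^2$, and hence

$$ct^2(x-1)^2\le\psi(x)\le Ct^2(x-1)^2.$$

Outside this interval, convexity gives $\psi(x)\ge c|t(x-1)|$. Since $x^t-x=\psi(x)+(t-1)(x-1)$, it follows that

$$|t(x-1)|+|x^t-x|\le C\big(\psi(x)+\sqrt{\psi(x)}\big)\qquad\text{for all }x>0. \tag{5.3}$$

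Define

$$M_k=\mathbb E_k\psi(X)=\mathbb E_kX^t-1,\qquad M_k'=\mathbb E_k\psi(X'),\qquad V_k=\frac1{z_k}\sum_{l<k}\beta_l\,\mathbb E_l\psi(\lambda).$$

Set $M_{-1}=0$ and $Z_k=M_{k-1}+V_k$, so that $Z_0=0$. We derive a recurrence for $Z_k$ under the assumptions

$$Z_k\le1/8,\qquad 2^k\theta\le1/8. \tag{5.4}$$

**The effect of the linear system.** Let $k\ge1$. Summing over the labels of the spine removes the factors $p_{ijk}$, by stochasticity. Summing over its length, and using (2.1), gives

$$\mathbb E_k(\lambda')^t=\frac{z_k\,(\mathbb E_{k-1}\lambda^t)^2}{\zeta_k^t-\sum_{l<k}\beta_l\,\mathbb E_l\lambda^t},$$

provided that the denominator is positive. Now

$$\zeta_k=1+\sum_{l<k}\beta_l(\mathbb E_l\lambda-1),\qquad \zeta_k^t\ge1+t(\zeta_k-1),\qquad 1-\sum_{l<k}\beta_l=z_k.$$

So the denominator is at least $z_k(1-V_k)>0$. The terms of first order in $\lambda-1$ have cancelled, which is what the prescribed column sums achieve. We obtain $1+M_k'\le(1+M_{k-1})^2/(1-V_k)$, and therefore

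$$M_k'\le(2M_{k-1}+V_k)\frac{1+Z_k}{1-Z_k}\le1. \tag{5.5}$$

This also holds for $k=0$, since $M_0'=0$.

**The effect of $D_k$.** Let $Y=X/X'$. By (2.5), $|\log Y|\le2(k+1)\delta$, so $|t(Y-1)|\le4(k+1)\theta\le1$. Since $\mathbb E_k[X'(Y-1)]=0$,

$$M_k=M_k'+\mathbb E_k\big[((X')^t-X')\,t(Y-1)\big]+\mathbb E_k\big[(X')^t\psi(Y)\big].$$

Using (5.3), the Cauchy–Schwarz inequality and $M_k'\le1$, we find

$$M_k\le M_k'+C(k+1)\theta\sqrt{M_k'}+C(k+1)^2\theta^2\le(1+2^{-k})M_k'+C4^k\theta^2. \tag{5.6}$$

The last step uses the AM-GM inequality and $(k+1)^2\le C2^k$.

**The recurrence.** We have $\mathbb E_k\psi(\lambda)=e^{t\rho_k}M_k+\psi(e^{\rho_k})$. Also $|t\rho_k|\le2^{k+2}\theta$, $z_k\le2z_{k+1}$ and $\beta_k\le z_{k+1}$. Thus

$$V_{k+1}\le2V_k+e^{2^{k+2}\theta}M_k+C4^k\theta^2.$$

Add $M_k$, insert (5.5) and (5.6), and note that $2V_k+2(2M_{k-1}+V_k)=4Z_k$. For an absolute constant $C_1$, we conclude that (5.4) implies

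$$Z_{k+1}\le4Z_k\exp\big(C_1(Z_k+2^k\theta+2^{-k})\big)+C_14^k\theta^2. \tag{5.7}$$

Put $C_2=C_1e^{3C_1}$, and choose $C_0\ge16$ with $C_0^2\ge16C_2$. Fix $K$ with $\varepsilon_K\le1/2$ and take $t=\pm1/\varepsilon_K$. Then $\theta=1/(C_02^K\sqrt{K+1})$.

Suppose that $Z_l\le C_2\,l\,4^l\theta^2$ for all $l\le k$, where $k\le K$. Then $\sum_{l\le k}Z_l\le1/8$ and $\sum_{l\le k}2^l\theta\le1/8$. So (5.4) holds up to index $k$, and the exponential factors in (5.7) have product at most $e^{3C_1}$. Unrolling (5.7) gives

$$Z_{k+1}\le C_2(k+1)4^k\theta^2.$$

By induction, $M_K\le Z_{K+1}\le C_2/C_0^2\le1$. This proves (5.2).

**Conclusion.** The event that the root has label $i$ has probability $f=(\mathbf h_k)_i/\|\mathbf h_k\|$. Let $\bar X$ be the conditional mean of $X$ on this event. Jensen's inequality and (5.2) give $\bar X^{\pm1/\varepsilon_k}\le2/f$. Since $(\hat{\mathbf h}_k)_i/(\mathbf h_k)_i=e^{\rho_k}\bar X$ and $|\rho_k|\le\varepsilon_k/4$, we obtain (5.1).

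Finally, (5.2) and (5.3) give $\mathbb E_k|X-1|\le C\varepsilon_k$. Hence $\|\hat{\mathbf h}_k-\mathbf h_k\|\le\|\mathbf h_k\|\,\mathbb E_k|\lambda-1|\le C\varepsilon_k\|\mathbf h_k\|$. ∎

It remains to sum the errors of the increments.

**Theorem 5.2.** *In a $\delta$-perturbed run with $\delta\le\eta/8$, for every $K$,*

$$\|\hat{\mathbf x}_K-\mathbf x_K\|\le C\delta\log^{3/2}(e/\eta). \tag{5.8}$$

*If moreover $\delta\Lambda_i^{5/2}\le c\eta$, then*

$$|(\hat{\mathbf x}_K-\mathbf x_K)_i|\le C\delta\,\Lambda_i^2\sqrt{\kappa_i}\,m_i. \tag{5.9}$$

*In particular, in the setting of Lemma 2.2, if $n^3\mathsf u\Lambda_i^{5/2}\le c\eta$ and $K\mathsf u\le1$, then the computed iterate satisfies*

$$|(\tilde{\mathbf x}_K-\mathbf x_K)_i|\le C\big(n^3\Lambda_i^2\sqrt{\kappa_i}+K\big)\,\mathsf u\,m_i.$$

*Proof.* For every $k$ we have $\|\hat{\mathbf h}_k-\mathbf h_k\|\le C\varepsilon_ke^{|\rho_k|}\|\mathbf h_k\|$. This follows from Theorem 5.1 if $\varepsilon_k\le1/2$, and from the triangle inequality otherwise. By Lemma 2.1 and (2.5),

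$$\|\hat{\mathbf h}_k-\mathbf h_k\|\le C\delta\sqrt{k+1}\,e^{-2^k\eta/2}. \tag{5.10}$$

Now (5.8) follows from the elementary bound

$$\sum_k\sqrt{k+1}\,e^{-2^k\eta/4}\le C\log^{3/2}(e/\eta)\le C/\eta. \tag{5.11}$$

To prove (5.9), write $\Lambda=\Lambda_i$, $f_k=(\mathbf h_k)_i/\|\mathbf h_k\|$ and $\Delta_k=|(\hat{\mathbf h}_k-\mathbf h_k)_i|$. By (5.10) and (5.11), the steps with $2^k\eta>4\Lambda$ contribute at most $C\delta e^{-\Lambda}/\eta\le C\delta m_i$ to $\sum\Delta_k$.

For the other steps $k+1\le C\Lambda$. If $c$ is small enough, then

$$\varepsilon_k\le C\delta2^k\Lambda^{1/2}\le1/(4\Lambda),$$

so (5.1) applies. Steps with $f_k=0$ contribute nothing. If $0<f_k\le e^{-3\Lambda}$, then

$$\Delta_k\le\varepsilon_k\|\mathbf h_k\|\,f_k(e/f_k)^{1/2}\log(e/f_k)\le C\varepsilon_k\|\mathbf h_k\|f_k^{1/3}\le C\varepsilon_k\|\mathbf h_k\|e^{-\Lambda}.$$

By Lemma 2.1 and (5.11), these steps also contribute at most $C\delta m_i$.

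In the remaining steps the right-hand side of (5.1) is at most $4\Lambda\varepsilon_k\le1$. Hence $\Delta_k\le C\delta\Lambda^{3/2}\,2^k(\mathbf h_k)_i$, and Lemma 3.2 gives (5.9).

In these last steps we also have $\Delta_k\le2(\mathbf h_k)_i$, so $(\hat{\mathbf x}_K)_i\le Cm_i$. The final assertion now follows from Lemma 2.2. ∎

Some restriction on $\delta/\eta$ is necessary. With $D_k=e^\delta I$ we have $\rho_k=(2^{k+1}-1)\delta$, and (2.2) shows that the run diverges when $\delta>\operatorname{artanh}\eta$.

### 5.2. A lower bound for Newton-GTH

For the problem (1.2) we have

$$A(\mathbf x,z)=\begin{bmatrix}z+2\alpha x_2&0\\-2\alpha x_2&z\end{bmatrix},\qquad \eta m_2+\alpha m_2^2=(1-\alpha)\nu. \tag{5.12}$$

With $q=2\alpha x_2$, the GTH algorithm solves $A(\mathbf x,z)\mathbf h=\mathbf r$ through the formulas

$$h_1=\frac{r_1}{z+q},\qquad h_2=\Big(r_2+\frac q{z+q}\,r_1\Big)\Big/z. \tag{5.13}$$

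In the next theorem the rounding errors are not chosen by an adversary. We use binary arithmetic with $p\ge53$ significant bits, $\mathsf u=2^{-p}$, and an unbounded exponent range. The data and each individual operation are rounded to nearest, with ties to even. The sums and products in $\mathscr B\mathbf h^2$ may be evaluated in any order.

**Theorem 5.3.** *Let $j\equiv1\pmod 4$ with $1\le j\le2^{p/2-12}$. Consider (1.2) with $\alpha=(1-j\mathsf u)/2$ and $\nu=\mathsf u^3$. Then $\operatorname{cond}_1,\operatorname{cond}_2\le1$ and $\eta^{-2}/3\le\kappa\le\eta^{-2}$. Every iterate computed by Newton-GTH satisfies*

$$\frac{m_2-(\tilde{\mathbf x}_K)_2}{m_2}\ge\frac1{16j}=\frac{\mathsf u}{16\eta}\ge\frac{\sqrt\kappa\,\mathsf u}{16}.$$

*Proof.* **Conditioning.** By (5.12), $m_2\le\nu/\eta\le\mathsf u^2$. The tensor admits no nonzero admissible perturbation, and

$$\frac{d\log m_2}{d\log\nu}=\frac{\eta+\alpha m_2}{\eta+2\alpha m_2}\le1.$$

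Since $m_1=1-m_2\ge m_2$, both condition numbers are at most $1$.

The first entry of $R_{\mathbf m}^{-1}\mathbf a$ is $y_1=(1-\alpha)(1-\nu)/(\eta+2\alpha m_2)$. We have $\kappa_1=y_1/m_1$ and $\kappa_2=1+\alpha m_2/\eta+2\alpha y_1/\eta$. These formulas give the bounds on $\kappa$.

**A biased rounding.** The machine numbers near $1$ are the numbers $1+\mu\mathsf u$ for which the integer $\mu$ is negative or even. Take two of them, with $|\mu|,|\mu'|\le2^{p/2-2}$. We claim that their product rounds to

$$1+(\mu+\mu')\mathsf u\quad\text{or}\quad1+(\mu+\mu'-1)\mathsf u. \tag{5.14}$$

Indeed, $|\mu\mu'|\mathsf u^2\le\mathsf u/16$, so the first value is the result whenever it is a machine number. Otherwise $\mu+\mu'$ is odd and positive. Then one of the two integers is odd, hence negative, and the other is positive. The exact product lies just below a midpoint, and is rounded down.

**The first eleven steps.** Both $\alpha$ and $\eta=j\mathsf u$ are machine numbers, and $v_1$ rounds to $1$. The value $1-\alpha=(1+j\mathsf u)/2$ is a tie. Since $j\equiv1\pmod4$, it rounds to $(1+(j-1)\mathsf u)/2$.

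We show by induction that, for $0\le k\le10$:

- the computed value of $z_k$ is $2^{-k}$;
- $(\hat{\mathbf h}_k)_1=2^{-k-1}(1+(j-e_k)\mathsf u)$, for an integer $e_k$ with $2^k\le e_k\le3\cdot2^k-2$;
- the second entries of $\hat{\mathbf h}_k$ and $\tilde{\mathbf x}_{k+1}$ are at most $4^k\nu$.

These statements hold for $k=0$. Let $1\le k\le10$. Since $\eta^2\le2^{-24}\mathsf u$, the sum $\eta^2+4^{1-k}$ rounds to $4^{1-k}$. This gives the first statement.

The computed $q$ is less than $2^{-k}\mathsf u$, so the pivot $z+q$ rounds to $2^{-k}$ and division by it is exact. Applying (5.14) twice to $\alpha(\hat{\mathbf h}_{k-1})_1^2$ gives the second statement, with $2e_{k-1}\le e_k\le2e_{k-1}+2$.

In (5.13), the computed $r_2$ is at most $1.1\cdot2^{-k}4^{k-1}\nu$, and the term added to it is at most $0.6\cdot2^{-k}4^{k-1}\nu$. Hence $(\hat{\mathbf h}_k)_2\le2\cdot4^{k-1}\nu$, and the third statement follows.

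For $k\le10$, these statements and (2.1) with $z_k\ge2^{-k}$ give

$$\|\hat{\mathbf h}_k\|\le2^{-k-1}(1+\eta-2^k\mathsf u+\mathsf u^2),\qquad \|\mathbf h_k\|\ge2^{-k-1}\frac{1-4^k\eta^2}{1-\eta}.$$

Therefore $\rho_k\le-2^k\mathsf u+\mathsf u^2+2\cdot4^k\eta^2\le-0.99\cdot2^k\mathsf u$.

**Later errors cannot undo the bias.** Count logarithmic errors in units of $1.01\mathsf u$, as in Lemma 2.2. At step $k$, the computed $z$, $q$, $r_1$ and $r_2$ carry at most $3k$, $k+2$, $2$ and $4$ units, respectively. The results of (5.13) then carry at most $7k+11$ units. So the run is $\delta$-perturbed with $\delta=16\mathsf u$.

Since $16\sum_{l\ge11}(l+1)2^{-l}=13/64$, the first inequality in (2.5) gives

$$\rho_k\le-\tfrac34\,2^k\mathsf u\qquad\text{for all }k\ge0. \tag{5.15}$$

**A comparison sequence.** Regard $z_k$ as a function of $\eta$, and let $\varphi_k=dz_k/d\eta$. Then $\varphi_0=0$ and

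$$\varphi_{k+1}=\frac\eta{z_k}+\frac12\Big(1-\frac{\eta^2}{z_k^2}\Big)\varphi_k.$$

It follows that $0\le\varphi_k\le\frac23\,2^k\eta$ and that $\varphi_k\to1$.

Put $\bar m=(1-\alpha)\nu/\eta$ and $g_k=\bar m(\varphi_{k+1}-\varphi_k)=-\bar m\,d\beta_k/d\eta$. Differentiating (2.1) gives

$$g_0=(1-\alpha)\nu,\qquad z_kg_k=\beta_{k-1}g_{k-1}+\beta_k\sum_{l<k}g_l\quad(k\ge1).$$

Thus $g_k>0$ and $\sum_kg_k=\bar m$. By (5.12), $\bar m=m_2(1+\alpha m_2/\eta)\le(1+\mathsf u)m_2$.

Let $\hat g_k=(\hat{\mathbf h}_k)_2$. Then $\hat g_0\le e^{16\mathsf u}g_0$. For $k\ge1$ we have $(\hat{\mathbf r}_k)_2\le2\alpha\|\hat{\mathbf h}_{k-1}\|\hat g_{k-1}$. Using (2.3), (2.4), (5.12) and $\rho_{k-1}\le0$, we obtain

$$z_k\hat g_k\le e^{16(k+1)\mathsf u+\rho_{k-1}}\Big(\beta_{k-1}\hat g_{k-1}+\beta_k\sum_{l<k}\hat g_l\Big).$$

The numbers $16(k+1)\mathsf u$ with $k\le10$ sum to $1056\mathsf u$. For $k\ge11$, the exponent is at most $-2^{k-2}\mathsf u$, by (5.15). Induction now yields

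$$\hat g_k\le e^{1056\mathsf u}\vartheta_kg_k,\qquad \vartheta_k=\begin{cases}1,&k\le10,\\ \exp(-2^{k-2}\mathsf u),&k\ge11.\end{cases}$$

**Summation.** Choose $k_*$ so that $s=2^{k_*}\eta\in(1/2,1]$. Then $11\le k_*\le p$, and $\vartheta_k\le e^{-s/(4j)}$ for all $k\ge k_*$.

Each of the first $2p$ additions to the iterate introduces a factor at most $1+\mathsf u$. For the later additions we use $\mathrm{fl}(x+g)\le x+2g$, which holds under rounding to nearest, together with $2\vartheta_k\le e^{-s/(4j)}$. For every $K$, therefore,

$$(\tilde{\mathbf x}_K)_2\le e^{(1057+2p)\mathsf u}\,m_2\Big(1-(1-\varphi_{k_*})\big(1-e^{-s/(4j)}\big)\Big).$$

The subtracted product is at least $(1-2s/3)\cdot7s/(32j)\ge7/(96j)$. The exponential prefactor is at most $1+1/(96j)$. Hence $(\tilde{\mathbf x}_K)_2\le(1-1/(16j))m_2$. ∎

Example 1 consists of the cases $j=1801$ and $j=1$, with $p=53$. Since the theorem covers all iterates, no stopping criterion can help.

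In this family $\Lambda_i=O(\log\kappa)$. When $p$ is large and $j\ge Cp^{5/2}$, the precision hypothesis of Theorem 5.2 holds. The bound (5.9) is then attained up to a factor $O(\log^2\kappa)$, while the normwise rounding error remains tiny by (5.8).

The example does not conflict with the perturbation bound of [11, Theorem 4.4], whose constant here is $\omega=1/(\eta+2\alpha m_2)$. It shows that this constant can greatly exceed the condition number, and that the algorithm can lose the corresponding digits nonetheless.

### 5.3. The block Jacobi variant

Fix a partition of the indices into blocks, and let $N_{\mathbf w}$ be $Q_{\mathbf w}$ with its diagonal blocks set to zero. The variant proposed in [11, Section 5.2] combines the block Jacobi splitting with the scalars $z_k$ of Newton's method. In our notation it reads

$$\big(A(\mathbf w_k,z_k)+N_{\mathbf w_k}\big)\mathbf w_{k+1}=N_{\mathbf w_k}\mathbf w_k+\mathbf a-\mathscr B\mathbf w_k^2. \tag{5.16}$$

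It is observed in [11] that this iteration need not be monotone. We show that it can fail to converge, and we locate the threshold for local convergence. In this subsection the arithmetic is exact.

**Theorem 5.4.**

1. *Let $\eta>1/2$. For every problem and every partition, there are an integer $K$ and a neighborhood $U$ of $\mathbf m$ with the following property: if $\mathbf w_k\in U$ for some $k\ge K$, then (5.16) converges to $\mathbf m$.*
2. *Let $\eta<1/2$. Apply (5.16) to the problem (1.2), with blocks of size $1$ and $\mathbf w_0=\mathbf 0$. For all but countably many $\nu$ in the nonempty interval $\big(3\eta^2/(1-\eta^2),\,1\big)$, the iteration does not converge to $\mathbf m$.*

*Proof.* For the first part, write (5.16) as $\mathbf w_{k+1}=\Phi(\mathbf w_k,z_k)$. Let $s_j\ge0$ be the column sums of $N_{\mathbf m}$. The matrix $H=R_{\mathbf m}+N_{\mathbf m}$ is a nonsingular M-matrix with column sums $s_j+\eta$. Hence $\Phi$ is smooth near $(\mathbf m,\eta)$, and $\Phi(\mathbf m,\eta)=\mathbf m$. Its derivative with respect to $\mathbf w$ at this point is

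$$J\mathbf e=H^{-1}\big(N_{\mathbf m}\mathbf e-2\alpha(\mathbf 1^T\mathbf e)\mathbf m\big).$$

In the norm $\|\mathbf e\|_*=\sum_j(s_j+\eta)|e_j|$ we have $\|H^{-1}\mathbf y\|_*\le\|\mathbf y\|$. Therefore

$$\|J\mathbf e\|_*\le\sum_j(s_j+1-\eta)|e_j|,$$

and $J$ is a strict contraction when $\eta>1/2$. Near $(\mathbf m,\eta)$ we thus have $\|\Phi(\mathbf w,z)-\mathbf m\|_*\le\theta\|\mathbf w-\mathbf m\|_*+O(|z-\eta|)$ for some $\theta<1$. Since $z_k\to\eta$, the first part follows.

For the second part, put $q=2\alpha m_2$. By (5.12), $q^2+2\eta q=(1-\eta^2)\nu$. So $q$ is a strictly increasing function of $\nu$, and $q>\eta$ on the stated interval.

The second row of (5.16) is $z_k(\mathbf w_{k+1})_2=(1-\alpha)\nu-\alpha(\mathbf w_k)_2^2$. Consequently $e_k=2\alpha(\mathbf w_k)_2-q$ is a polynomial in $q$ of degree $2^k$, and

$$e_k=-(z_k-\eta)-\frac{z_k}q\,e_{k+1}-\frac{e_k^2}{2q}. \tag{5.17}$$

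Fix a rational $q_0>\eta$, and choose $r>0$ with $\theta:=(\eta+2r)/q_0<1$. Let $K$ be any index with $z_K-\eta\le(1-\theta)r$. Consider the complex sequences $(e_k)_{k\ge K}$ with $\sup|e_k|\le r$. For every complex $q$ with $|q|>q_0$, the right-hand side of (5.17) maps this set into itself, and is a contraction with constant $\theta$.

Let $F_K(q)$ be the first coordinate of the unique fixed point. It is bounded by $r$. It is also holomorphic on $|q|>q_0$, being a uniform limit of polynomials in $1/q$.

If the iteration converges to $\mathbf m$ for some real $q>q_0$, then a tail of $(e_k)$ lies in this set. Hence $e_K(q)=F_K(q)$ for some such $K$. But the polynomial $e_K$ is unbounded, so $e_K-F_K$ is not identically zero and has only countably many zeros. Taking the union over $K$ and $q_0$ completes the proof. ∎

## 6. Conclusions

Up to logarithms and polynomial factors in the dimension, stochasticity reduces the worst-case componentwise sensitivity of multilinear PageRank from $\kappa$ to $\sqrt\kappa$, and to no smaller power of $\kappa$. At sufficiently high precision, Newton-GTH attains this exponent, which is the best possible for an algorithm that reads rounded data. However, it can commit an error of the same order on a perfectly conditioned problem. Its lack of subtractions therefore does not make it componentwise stable.

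We have not determined the optimal power of $\Lambda_i$ in Theorem 5.2. We also do not know whether the block Jacobi variant, started from $\mathbf 0$, converges for all data when $\eta\ge1/2$.
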